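# Variational Inequalities with Symmetric Coupling Constraints and the Exponential Query Complexity of Fixed Points of Involutions

Claude

*Autonomous unpublished manuscript*

## 1. STATEMENT OF THE PROBLEM

Given a compact convex set $\Omega\subset R^n$, an operator $F:\Omega\to R^n$, and a function $g:\Omega\times\Omega\to R^m$, one seeks a point $v^*$ such that

$$v^*\in K(v^*),\qquad \langle F(v^*),w-v^*\rangle\ge0\quad\forall w\in K(v^*),\tag{1.1}$$

where the sets $K(v)=\{w\in\Omega\mid g(v,w)\le0\}$ are nonempty and convex. We call $v\in\Omega$ an *$\varepsilon$-solution* if $g(v,v)\le\varepsilon$ componentwise and $\langle F(v),w-v\rangle\ge-\varepsilon$ for all $w\in K(v)$.

The classical approach to coupling constraints rests on joint convexity [1]. Antipin [2] proposed to rely instead on the symmetry

$$g(v,w)=g(w,v)\tag{1.2}$$

and to handle other constraints by symmetrizing them. He proved the convergence of a controlled gradient system for monotone $F$ and symmetric $g$ convex in $w$. Besides Lipschitz and boundedness conditions, his theorem requires the diagonal $g(v,v)$ to be convex. This requirement reduces (1.1) to a problem on a fixed convex set, and it fails for a budget constraint in which both prices and quantities are unknown. Later methods also need additional structure [3], and the general problem is PPAD-hard even for monotone operators [4]. These results leave open what symmetry itself contributes.

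The basic case is a constraint with one-point values, $K(v)=\{Tv\}$. The relation $w\in K(v)$ is then symmetric exactly when $T$ is an *involution*, $T(Tv)=v$, and (1.1) asks for a fixed point of $T$. Our main result (Theorem 2) is that finding an approximate fixed point of an involution of the Euclidean unit ball takes $\exp(\Theta(n))$ queries in the worst case. This holds for randomized algorithms, at a small fixed accuracy, and for smooth involutions whose derivatives of every order are bounded independently of $n$. Thus the dependence on the dimension is the same as in Brouwer's theorem without any symmetry.

For problem (1.1), (1.2) without convexity of the diagonal, we obtain three conclusions.

1. If $g$ is convex in $w$ and $F$ is a Lipschitz gradient, then an $\varepsilon$-solution is found by approximately solving $O(\varepsilon^{-2})$ convex programs, in any dimension (Theorem 1).
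2. If $g$ is only quasiconvex in $w$, then exponentially many queries are needed, even for $F=0$ and one smooth constraint satisfying the Slater condition uniformly (Theorem 3).
3. If $g$ is convex in $w$ but $F$ is only monotone, then exponentially many evaluations are needed at a small fixed accuracy, even for affine $F$ and one constraint (Theorem 4).

The lower bounds count queries and use no complexity-theoretic assumption. We do not estimate the absolute constants in them.

## 2. INVOLUTIONS

There are reasons to expect involutions to be easier than general mappings. By Smith's theorem [5, Ch. III], the fixed point set of a continuous involution of a finite-dimensional ball is acyclic modulo 2, and in particular connected. Hence an arbitrary mapping cannot be replaced by an involution with the same fixed points. Moreover, if an involution has Lipschitz constant $L<2$, then the step $v\mapsto(v+Tv)/2$ multiplies $|Tv-v|$ by at most $L/2$ [6]. Further results for periodic mappings with small Lipschitz constants are given in [7].

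In infinite dimensions, Klee [8] found continuous involutions without fixed points. Lipschitz examples follow from the recent bi-Lipschitz equivalences between the ball and the sphere of classical sequence spaces [9]; that paper also reports a construction proposed by Hamad for Hilbert space. No such equivalence exists in finite dimensions.

Exponential lower bounds for general mappings go back to Hirsch, Papadimitriou, and Vavasis [10]. Babichenko [11] treated randomized algorithms, and Rubinstein [12] used codes to construct hard mappings for the Euclidean norm. These mappings move points along a long hidden path and are not periodic. We know of no earlier exponential lower bound for involutions.

We take the hidden path and the code from these papers but use them differently. We construct a body that is invariant under a known linear reflection and meets its fixed subspace only in a narrow hidden neck. The difficulty is to map this body onto a ball by a diffeomorphism that can be evaluated without knowing where the neck is. We do so by integrating differential equations. Two topological ideas enter the construction: Mazur's infinite cancellation argument [13], used here in a finite form along the hidden path, and Klee's device of recording a point in additional coordinates before moving it [14].

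## 3. CONVEX SYMMETRIC FUNCTIONS

Let $g$ satisfy (1.2) and be convex in $w$. Then it is also convex in $v$. Applying convexity in each argument and using (1.2) for the two mixed terms, we obtain the following.

**Property 1.** *If $u=(1-\alpha)v+\alpha w$ and $0\le\alpha\le1$, then*

$$g(u,u)\le(1-\alpha)^2g(v,v)+2\alpha(1-\alpha)g(v,w)+\alpha^2g(w,w).\tag{3.1}$$

So a short step toward any point of $K(v)$ reduces the violation of the constraints. This suggests the differential inclusion

$$\dot v+v\in\operatorname{Argmin}\{\langle F(v),w\rangle\mid w\in K(v)\}.$$

Its Euler scheme is a method of conditional gradient type [15]. Allowing for errors, we start from any $v^0\in\Omega$ and choose $w^k\in\Omega$ and $v^{k+1}$ so that

$$\begin{gathered}g(v^k,w^k)\le\varepsilon/4,\qquad\langle F(v^k),w^k-w\rangle\le\varepsilon/4\quad\forall w\in K(v^k),\\ v^{k+1}=v^k+\alpha(w^k-v^k).\end{gathered}\tag{3.2}$$

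If $g$ is Lipschitz, then the subgradient method [16] finds $w^k$ with $O(\varepsilon^{-2})$ evaluations and projections onto $\Omega$.

**Theorem 1.** *Let $g$ be symmetric and convex in $w$, let $g(v,v)\le G$ on $\Omega$ with $G>0$, and let all $K(v)$ be nonempty. Let $F=\nabla f$ have Lipschitz constant $L$, let $D$ be the diameter of $\Omega$, and put*

$$\Delta=\max_\Omega f-\min_\Omega f,\qquad\alpha=\frac{\varepsilon}{\varepsilon+4G+2LD^2},\qquad k_0=\Big\lceil\frac{G+2\Delta}{\alpha\varepsilon}\Big\rceil .$$

*Then some $k$ with $k_0\le k<2k_0$ satisfies $\langle F(v^k),w^k-v^k\rangle\ge-3\varepsilon/4$, and for every such $k$ the point $v^k$ is an $\varepsilon$-solution.*

**Proof.** Fix $i$ and put $\gamma_k=g_i(v^k,v^k)-\varepsilon/4$. By (3.1), $\gamma_{k+1}\le(1-\alpha)^2\gamma_k+\alpha^2G$. For $k\ge k_0$ this gives

$$\gamma_k\le G\exp(-2\alpha k)+\alpha G\le\frac G{2\alpha k}+\frac\varepsilon4\le\frac{3\varepsilon}4,$$

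so $g(v^k,v^k)\le\varepsilon$. If such a $k$ satisfies the inequality in the theorem, then $v^k$ is an $\varepsilon$-solution by (3.2). Otherwise

$$f(v^{k+1})<f(v^k)-3\alpha\varepsilon/4+L\alpha^2D^2/2\le f(v^k)-\alpha\varepsilon/2.$$

This cannot occur $k_0$ times in succession, since $k_0\alpha\varepsilon/2\ge\Delta$. □

## 4. LOCAL MAPPINGS

From now on $n$ is large and $d=\lfloor(n-5)/4\rfloor$. Fix a set $\mathcal E$ of $Q=\lfloor\exp(d/50000)\rfloor$ unit vectors in $R^d$ such that

$$|\langle e,e'\rangle|\le1/100\qquad(e,e'\in\mathcal E,\ e\ne e').\tag{4.1}$$

By Hoeffding's inequality, independent random vectors with coordinates $\pm d^{-1/2}$ satisfy (4.1) with positive probability.

Fix $e_0\in\mathcal E$ and put $N=\lfloor Q^{1/3}\rfloor$. A *chain* is a sequence $e_0,e_1,\dots,e_N$ of distinct elements of $\mathcal E$. We write $a_j=e_j-e_0$. A *question* names an element of $\mathcal E$. The answer either says that this element is not in the chain or gives its index and its neighbors in the chain.

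**Property 2.** *For a uniformly random chain, a randomized algorithm asking fewer than $N$ questions outputs $e_N$ with probability at most $N^2/(Q-2N)$.*

**Proof.** Count the output as one more question. Call a question a jump if it names an element of the chain beyond the initial segment already revealed. Before the first jump, each question extends this segment by at most one element, so success requires a jump. Given the preceding answers, the rest of the chain is uniformly distributed among at least $Q-2N$ elements. Hence each question is the first jump with probability at most $N/(Q-2N)$. □

The mappings below may depend on $n$ and on the chain. A *constant* depends on neither. All norms are Euclidean norms or the associated norms of multilinear maps. For a homotopy, the time $t\in[0,1]$ counts as one of the variables.

**Definition 1.** *A $C^\infty$ mapping is **tame** if, for each $R$ and $k\ge0$, its $k$th derivative is bounded by a constant on the ball $|u|\le R$. A tame mapping is **local** if, for each $R$, there is a constant $r>0$ such that its restriction to any given ball of radius $r$ centered in $|u|\le R$ can be determined by a constant number of adaptively chosen questions.*

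Tame mappings that do not depend on the chain are local. We say that a mapping has *bounded support* if it vanishes outside a ball of constant radius about the origin.

**Property 3.** *Sums, products, compositions, and derivatives of local mappings are local. So is a quotient of local mappings whose denominator exceeds a positive constant on the support of the numerator. If $V_t$ is a local vector field with bounded support, then the flow of $\dot u=V_t(u)$ over a constant time is local, and so is its inverse.*

**Proof.** For a composition, determine the inner mapping near $u$, then determine the outer mapping near the image of $u$, and reduce the radius using the Lipschitz bound. The other operations are immediate.

A flow is tame by Gronwall's inequality applied successively to the variational equations. To determine it near a given initial point and time, divide the time interval into a constant number of parts, on each of which $(t,u(t))$ moves by less than $r/2$. At the start of each part, determine the field on the $r$-ball about the current point. By Gronwall's inequality, these balls also contain all trajectories whose data lie within a small constant distance of the given data. For the inverse, integrate backward. □

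We join finitely many homotopies by first reparametrizing each to be stationary near its endpoints. This preserves tameness and locality.

Two cutoff functions will be used. On every Euclidean space, $\chi(u)$ denotes one fixed smooth function of $|u|$ that equals 1 for $|u|\le1$, equals 0 for $|u|\ge2$, and has negative radial derivative in between. The smooth function $\kappa:R\to[0,1]$ equals 1 on $(-\infty,-1/2]$ and 0 on $[1/2,\infty)$. Both are tame.

## 5. CANCELLATION ALONG THE CHAIN

Consider mappings on a Euclidean space whose coordinates include a block $\eta\in R^d$. Fix a tame *background* mapping $U$ that depends neither on $\eta$ nor on the chain. Fix also a set $\mathcal J$ of permitted pairs (value, first derivative), which may depend on the chain. A perturbation $A$ is *admissible* if the value and derivative of $U+A$ form a permitted pair at every point.

**Definition 2.** *A **removal** of $A$ is a tame homotopy $A_t$ of admissible perturbations, with bounded support, such that $A_0=A$ and $A_1=0$.*

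The next lemma turns a removal that uses the end of the chain into a local one.

**Lemma 1.** *Let $A$ and $A'$ be local, and let their supports be strictly separated by a hyperplane on which a coordinate outside the block $\eta$ is constant. Suppose that $A+A'$ has a local removal and that $A$ has a removal depending on the chain only through $e_N$. Then $A$ has a local removal.*

**Proof.** Denote the two removals by $S_t$ and $A_t$, respectively. Let their supports lie in the ball of constant radius $R\ge1$. Write $A[a]$ for the translate of $A$ by the vector $100Ra$ in the block $\eta$, and similarly for other perturbations. Put $m_j(t)=(1-t)a_j+ta_{j-1}$. Join the four homotopies

$$\begin{aligned}&A+\sum_{j=1}^NS_{1-t}[a_j],\\&\sum_{j=0}^NA[a_j]+\sum_{j=1}^NA'[m_j(t)],\\&\sum_{j=0}^{N-1}S_t[a_j]+A[a_N],\\&A_t[a_N].\end{aligned}\tag{5.1}$$

Since $a_0=0$, their endpoints match, and they lead from $A$ to $0$.

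For $i>j$, take the inner products of $m_i(t)-m_j(t)$ with $e_i$ and with $-e_{j-1}$. By (4.1),

$$|m_i(t)-m_j(t)|\ge\max(1-t,t)-1/50\ge0.48.$$

Also $|a_i-a_j|>1$, and the hyperplane separates all translates of $A$ from all translates of $A'$. Thus the terms in each line of (5.1) have disjoint supports. The perturbations $A+A'$ and $0$ are admissible, hence so are $A$ and $A'$. Translation in $\eta$ preserves admissibility. It follows that (5.1) is a removal.

To verify locality, fix a point and put $\eta'=e_0+\eta/(100R)$. Suppose that a term of (5.1) is nonzero somewhere within distance 1 of this point. Then $\eta'$ is within $1/50$ of the corresponding element $e_j$ or segment $[e_{j-1},e_j]$. Hence $|\eta'|\le2$, and $\langle\eta',e\rangle\ge1/4$ holds for that element or for an endpoint of that segment. If $k$ elements of $\mathcal E$ satisfy this inequality, then summing over them gives

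$$k/4\le2(k+k^2/100)^{1/2},$$

so $k<178$. Asking about these elements identifies all relevant terms, and their number is bounded by a constant. Each is a known translate of a local mapping, except for $A_t[a_N]$. That term is relevant only when $e_N$ has been identified, and it is then known completely. □

## 6. A SYMMETRIC BODY WITH A HIDDEN NECK

Write the points of $R^n$ as $u=(p,\zeta)$, where

$$p=(x,y),\qquad x=(\xi,\tau),\qquad\xi=(\eta,\nu),\qquad\zeta=(z,s).$$

Here $\eta,y\in R^d$, the coordinates $\nu,\tau,s$ are scalars, and $z\in R^{n-2d-3}$. Since $n-2d-3\ge2d+2$, we may regard the space of $p$ as a subspace of the space of $z$.

Put $y^*=100a_N$, so that $|y^*|\le200$. For $0\le t\le1$, define

$$\psi_t(y)=\chi\Big(\frac{y-(1-t)y^*}{1+299t}\Big),\qquad\varphi_t(p)=2(1-\chi(x))\psi_1(y)+2\chi(x)\psi_t(y)-1.\tag{6.1}$$

Set $\varphi=\varphi_0$ and

$$M=\{(p,\zeta)\mid|\zeta|^2\le\varphi(p)\}.$$

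The body $M$ is invariant under $x\mapsto-x$. For $|x|\ge2$ it is a wide cylinder. For $|x|\le1$ it narrows to a neck on which $|y-y^*|<2$.

The possible values of $y^*$ are more than 100 apart. Therefore one question determines $\chi(y-y^*)$, $\chi((y-y^*)/2)$, and $\chi((y-y^*)/2)y^*$ on any unit ball. These mappings are local, and so is $\varphi$. The function $\varphi_1=2\chi(y/300)-1$ does not depend on the chain. The homotopy $\varphi_t$ is tame, but evaluating it uses $e_N$.

**Property 4.** (a) *We have $\varphi\le\varphi_1\le1$. The equality $\varphi=1$ holds if $y=y^*$, and also if $|x|\ge2$ and $|y|\le300$. Moving $y$ along the segment to $y^*$ does not decrease $\varphi$.*

(b) *On the set $|\varphi_t|\le3/4$, the quantity $|\nabla\varphi_t|$ exceeds a positive constant.*

**Proof.** The function $\psi_t$ is radially nonincreasing about its center and equals 1 on a concentric ball containing $y^*$ in its interior. Hence $\langle\nabla\psi_t(y),y-y^*\rangle\le0$, with strict inequality when $0<\psi_t(y)<1$. Together with $\psi_0\le\psi_1$, this gives (a).

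Suppose that $|\varphi_t|<1$ and $\nabla_x\varphi_t=0$. Then $\chi(x)\in\{0,1\}$ or $\psi_t(y)=\psi_1(y)$. In either case, each function $\psi$ that has nonzero weight in (6.1) takes the value $(\varphi_t+1)/2\in(0,1)$. Therefore $\nabla_y\varphi_t\ne0$.

By rotational invariance, $\varphi_t$ and $|\nabla\varphi_t|$ are continuous functions of $t$, $|x|$, and the pair $y,y^*$ regarded as vectors in a plane. These functions do not involve $n$. It suffices to consider $|x|\le2$, $|y|\le600$, and $|y^*|\le200$, so (b) follows by compactness. □

Our first use of Lemma 1 gives a local contraction.

**Lemma 2.** *For each constant $R_0$ there is a local homotopy $h_t$ of the space of $p$ such that $h_0(p)=p$, the $\tau$-coordinate of $h_1(p)$ equals 6, and*

$$\varphi(h_t(p))\ge\varphi(p)\qquad\text{whenever }\varphi(p)>0,\ |p|\le R_0.\tag{6.2}$$

**Proof.** Consider mappings from the space of $\xi$ to the space of $p$. Permit exactly those pairs whose value lies in $\{\varphi=1\}$. Take the constant background $p_0=(x_0,0)$, where $x_0=(0,6)$, and put

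$$b(\xi)=6\chi(\xi)(\xi,-2),\qquad A(\xi)=(b(\xi),0).$$

The vector $x_0+b=6(\chi(\xi)\xi,\,1-2\chi(\xi))$ has length at least 2. Indeed, its last coordinate ensures this if $\chi(\xi)\le1/3$ or $\chi(\xi)=1$, and its first block does so otherwise. Thus $A$ is admissible. By Property 4(a), the successive homotopies

$$(b,\,t\chi(\xi/2)y^*),\qquad((1-t)b,\,\chi(\xi/2)y^*),\qquad(0,\,(1-t)\chi(\xi/2)y^*)$$

form a removal of $A$ that depends only on $e_N$.

Let $A'(\eta,\nu)=A(\eta,6-\nu)$. The hyperplane $\nu=3$ separates the supports of $A$ and $A'$. Choose a smooth function $\ell(\nu)$ that equals $\min(\nu,6-\nu)$ outside $(5/2,7/2)$ and takes values in $[2,3]$ on that interval. Then $A(\eta,\ell(\nu)-5t)$ is a removal of $A+A'$ independent of the chain. Lemma 1 gives a local removal $A_t$ of $A$. It vanishes for $|\xi|\ge R$, where $R\ge2$ is a constant.

Define

$$H_t(x)=p_0+\kappa(\tau)A_t(2R\xi).$$

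If $|x|\ge1$, then $|\xi|\ge1/2$ or $|\tau|>1/2$, so $\varphi(H_t(x))=1$. We have $H_1=p_0$ and $H_0(x)=(X,0)$, where $X=x_0+\kappa(\tau)b(2R\xi)$. Moreover, $|X|\ge2$ for $|x|\ge1$.

For $1\le|x|\le R_0$, the segment $[x,X]$ stays a positive constant distance from the origin. If $|\xi|\le1/(2R)$, this follows from $\langle x,X\rangle\ge0$. Otherwise, since the first block of $X$ is a nonnegative multiple of $\xi$,

$$|(1-t)x+tX|\ge\max\{(1-t)/(2R),\ 2t-(1-t)R_0\}.$$

Choose a constant $\lambda\ge1$ such that all these segments, multiplied by $\lambda$, lie in $|x|\ge2$.

For any $p=(x,y)$, let $(\tilde x_t,\tilde y_t)$ traverse the broken line

$$(x,y)\to(\lambda x,0)\to(\lambda X,0)\to(X,0)$$

and then follow $H_t(x)$ to $p_0$. Put $\beta=\chi((y-y^*)/2)$. The homotopy $h_t$ first moves $y$ linearly to $(1-\beta)y+\beta y^*$ and then follows

$$(\tilde x_t,\ (1-\beta)\tilde y_t+\beta y^*).\tag{6.3}$$

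It is local and ends at $\tau=6$.

The first movement satisfies (6.2) by Property 4(a). If $\beta=1$, then $\varphi=1$ along (6.3). If $\beta<1$, then $\psi_0(y)=0$, so $\varphi(p)$ equals its lower bound $2(1-\chi(x))\psi_1(y)-1$. In particular, $\varphi(p)>0$ implies $|x|>1$. This lower bound does not decrease along the first link of the broken line, and $\varphi(\tilde x_t,\tilde y_t)=1$ from then on. Hence $\varphi(\tilde x_t,\tilde y_t)\ge\varphi(p)$. By Property 4(a), the same holds along (6.3). □

Next we use this contraction to construct a flow that preserves $M$.

**Lemma 3.** *There is a local time-dependent vector field with bounded support whose flow $\Theta_t$ preserves $M$, and for which $\Theta_1$ maps the disk $W=\{|p|\le700,\ \zeta=0\}$ into $\{\tau\ge6\}$.*

**Proof.** We run several systems in succession, each tangent to the smooth hypersurface $\partial M$. Variables not mentioned in a system stay fixed. The trajectories starting in $W$ will remain in a ball of constant radius $R$. Multiplying every field by $\chi(u/R)$ then gives bounded support without affecting these trajectories or the tangency.

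*Step 1.* Run, for time $1/4$, the system

$$\dot s=\chi(4\zeta),\qquad\dot p=2s\,\chi(4\zeta)\chi(3\varphi)\frac{\nabla\varphi}{|\nabla\varphi|^2}.$$

It is local by Property 4(b). The derivative of $\varphi-|\zeta|^2$ is $2s\chi(4\zeta)(\chi(3\varphi)-1)$. It vanishes on $\partial M$, because there $\chi(4\zeta)\ne0$ implies $\varphi=|\zeta|^2<1/4$. The disk $W$ is carried into

$$\{|p|\le R_1,\ z=0,\ s=1/4\}$$

for some constant $R_1$. Call a point of this set *inner* if $\varphi(p)\ge1/32$, and *outer* otherwise.

*Step 2.* Put $q=(p,z)$ and $\theta(q)=\varphi(p)-|z|^2$, so that $M=\{\theta\ge s^2\}$. Any local field $Y_t(q)$ with bounded support contained in $\{\theta\ge1/256\}$ defines a local system

$$\dot q=Y_t(q),\qquad\dot s=s\,\frac{\langle\nabla\theta,Y_t\rangle}{2\theta}.\tag{6.4}$$

Along its trajectories,

$$\frac d{dt}(\theta-s^2)=(\theta-s^2)\frac{\langle\nabla\theta,Y_t\rangle}\theta .$$

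Thus (6.4) is tangent to $\partial M$. In unit time it multiplies $s$ and $\theta-s^2$ by factors lying between two positive constants.

Let $\mu=1/(32R_1)$ and $\omega(p)=\chi(p/R_1)\kappa(3/2-64\varphi(p))$. The function $\omega$ equals 1 at inner points and is supported in $\{\varphi\ge1/64,\ |p|\le2R_1\}$. Take $h_t$ from Lemma 2 with $R_0=2R_1$. Run (6.4) for unit time with the field

$$\dot z=\mu\,\chi(32z)\omega(p)\,p,$$

and then for unit time with the field

$$\dot p=\chi(32z)\,\omega(p')\,\chi\Big(\frac{p-h_t(p')}\rho\Big)\,\partial_th_t(p'),$$

where $p'$ is the orthogonal projection of $z/\mu$ onto the space of $p$. By (6.2), we can choose the constant $\rho>0$ so small that $\varphi(p)\ge1/128$ on the support of the second field. Both supports satisfy $|z|^2\le1/256$, so both lie in $\{\theta\ge1/256\}$.

For an inner point, $q$ moves first to $(p,\mu p)$ and then along $(h_t(p),\mu p)$. It ends at $\tau=6$. An outer point starts with $s^2-\theta>1/32$. It ends with $s>0$ and with $s^2-\theta$ above a positive constant.

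*Step 3.* Run $\dot s=\chi(s/2)(s^2-\theta)$. This field vanishes on $\partial M$ and does not change $q$. After a constant time, all the outer points have $s\ge2$. Finally, run $\dot\tau=1-\chi(s)$. This field vanishes on $M$ and never decreases $\tau$. After a constant time, the outer points also satisfy $\tau\ge6$. □

## 7. REDUCTION TO THE BALL

Call a scalar function $\Psi$ on $R^n$ *regular* if $|\Psi|+|\nabla\Psi|$ exceeds a positive constant everywhere. For a homotopy, the constant must be independent of time. Define

$$\Phi_t=\chi(\zeta/2)\varphi_t+(1-\chi(\zeta/2))\varphi_1-|\zeta|^2,\qquad\Phi=\Phi_0.\tag{7.1}$$

We have $\Phi_t=\varphi_t-|\zeta|^2$ for $|\zeta|\le2$, and $\Phi_t\le-3$ elsewhere. Hence $M=\{\Phi\ge0\}$, and (7.1) is regular by Property 4(b). The difference $\Phi_t-\Phi_1$ has bounded support. The function $\Phi_1$ depends neither on $x$ nor on the chain.

The homotopy (7.1) widens the neck by using its position. The second application of Lemma 1 shows that this knowledge is unnecessary.

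**Lemma 4.** *There is a local regular homotopy from $\Phi$ to $\Phi_1$ that equals $\Phi_1$ outside a ball of constant radius.*

**Proof.** We close the gap around the neck with a thin membrane and then move the membrane aside. Put

$$\Psi=\Phi+\chi(\zeta/\delta)(\varphi_1-\varphi).$$

The added term is supported within distance $2\delta$ of $W$. By Lemma 3, we can choose the constant $\delta\in(0,1)$ so that $\Theta_1$ maps this support into $\{\tau\ge5\}$. Let $\Psi'=\Psi\circ\Theta_1^{-1}$, and join the homotopies

$$(1-t)\Phi_1+t\Psi,\qquad\Psi\circ\Theta_t^{-1},\qquad\Psi'+t\,\kappa(\tau-7/2)(\Phi-\Psi').\tag{7.2}$$

They are local and equal $\Phi_1$ outside a ball of constant radius. We check that they are regular.

The first equals $\Phi_1$ for $|\zeta|\le\delta$. For $\delta\le|\zeta|\le2$, its radial derivative in $\zeta$ is at most $-2\delta$, since $\varphi_1\ge\varphi$. For $|\zeta|\ge2$, it is at most $-3$. Hence it is regular. The second is then regular because $\Theta_t$ has a constant Lipschitz bound.

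The third equals $\Psi'$ for $\tau\ge4$. In the region $\tau<5$ we have $\Psi'=\Phi\circ\Theta_1^{-1}$, so $\Psi'$ and $\Phi$ have the same sign there. Suppose that the third homotopy has absolute value at most $\gamma$ at a point $u$ of the above ball with $\tau\le4$. It is a convex combination of $\Phi$ and $\Psi'$, so one of these has absolute value at most $\gamma$ at $u$. If $\gamma$ is small, regularity and tameness give a zero $u'$ of that function within distance $O(\gamma)$ of $u$.

The point $u'$ is a zero of both functions, and their gradients at $u'$ are positive multiples of each other. The gradient of the homotopy at $u'$ is a convex combination of these gradients, so its length exceeds a positive constant. For a sufficiently small constant $\gamma$, the same is true at $u$. This proves regularity.

The homotopies (7.2) end at $\Phi_1+A+A'$, where

$$A=\Phi-\Phi_1,\qquad A'=(1-\kappa(\tau-7/2))(\Psi'-\Phi).$$

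These local functions are supported in $\{\tau\le2\}$ and $\{\tau\ge3\}$, respectively. Take $\Phi_1$ as the background, and let admissibility mean regularity with a constant valid for both (7.1) and (7.2). Reversing (7.2) gives a local removal of $A+A'$. Formula (7.1) gives a removal of $A$ depending only on $e_N$. Lemma 1 now applies. □

Let $B$ be the closed unit ball of $R^n$, and let $\sigma(x,y,\zeta)=(-x,y,\zeta)$.

**Lemma 5.** *There are a $\sigma$-invariant set $M'\subset M$ and a diffeomorphism $\Lambda$ of $R^n$ with $\Lambda(M')=B$. Both $\Lambda$ and $\Lambda^{-1}$ are local and equal the identity outside a ball of constant radius.*

**Proof.** With a local regular homotopy $\Psi_t$ we associate the local system

$$\dot u=-\frac{\partial_t\Psi_t\,\nabla\Psi_t}{\Psi_t^2+|\nabla\Psi_t|^2}.\tag{7.3}$$

Along its trajectories,

$$\frac d{dt}\Psi_t(u(t))=\frac{\Psi_t^2\,\partial_t\Psi_t}{\Psi_t^2+|\nabla\Psi_t|^2},$$

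so the sign of $\Psi_t(u(t))$ is preserved. For the homotopy of Lemma 4, which equals $\Phi_1$ outside a ball of constant radius $R$, the flow is the identity outside that ball. It therefore maps the $\sigma$-invariant set

$$M'=\{\Phi+2\chi(x/R)-2\ge0\}\subset M$$

onto $\{\Gamma\ge0\}$, where $\Gamma=2\chi(x/R)+2\chi(y/300)-3-|\zeta|^2$.

Now take $\Gamma_t=(1-t)\Gamma+t(1-|u|^2)$, which does not depend on the chain. It equals 1 at the origin and is at most $-1$ outside a ball of constant radius $R'$. For $t>0$, its radial derivative is negative away from the origin. At a critical point of $\Gamma_0$, we have $\zeta=0$ and both cutoffs belong to $\{0,1\}$, so $\Gamma_0$ is an odd integer. Thus no zero of $\Gamma_t$ is critical. Since $\Gamma_t$ depends only on $t,|x|,|y|,|\zeta|$, compactness shows that it is regular.

The field (7.3) for $\Gamma_t$, multiplied by $\chi(u/R')$, carries $\{\Gamma\ge0\}$ onto $B$. Let $\Lambda$ be the composition of the two flows and apply Property 3. □

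## 8. LOWER BOUNDS

In the following statements, algorithms may be adaptive and randomized, and computation between queries is unrestricted. Probabilities are taken over both the instance and the algorithm. Each bound therefore also holds, for any given algorithm, on some single instance.

**Theorem 2.** *There are positive absolute constants $c,\varepsilon_0,r,L_1,L_2,\dots$ with the following property. For all sufficiently large $n$, there is a probability distribution on $C^\infty$ mappings $T:R^n\to R^n$ satisfying*

$$T(Tv)=v,\qquad T(B)=B,\qquad\|T^{(k)}(v)\|\le L_k\quad(v\in R^n,\ k\ge1)$$

*such that an algorithm making at most $\exp(cn)$ queries finds $v\in B$ with $|Tv-v|\le\varepsilon_0$ with probability at most $\exp(-cn)$. Each query may return the entire restriction of $T$ to a chosen ball of radius $r$.*

**Proof.** Choose the chain uniformly at random and put $T=\Lambda\sigma\Lambda^{-1}$. By Lemma 5, this is a local involution preserving $B$. It equals $\sigma$ outside a ball of constant radius, so its derivatives are bounded by constants on all of $R^n$. For a suitable constant $r$, every query can be answered by a constant number of questions about the chain.

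Let $C$ be a constant Lipschitz bound for $\Lambda^{-1}$, and put $\varepsilon_0=2/C$. Suppose that $v\in B$ and $|Tv-v|\le\varepsilon_0$. Then the point $u=\Lambda^{-1}v=(x,y,\zeta)$ lies in $M$, and

$$2|x|=|\sigma u-u|\le C|Tv-v|\le2.$$

Hence $u$ lies in the neck, and $|y-y^*|<2$. This inequality determines $e_N$. Moreover, $u$ is obtained from $v$ by a constant number of questions.

Thus a successful algorithm with $k$ queries yields $e_N$ after $O(k+1)$ questions. Since $N$ grows and $N^2/(Q-2N)$ decays exponentially in $n$, the assertion follows from Property 2. □

The exponential order is exact. By Brouwer's theorem $T$ has a fixed point in $B$, so it suffices to examine an $\varepsilon_0/(1+L_1)$-net of $B$. There is such a net with at most $(1+2(1+L_1)/\varepsilon_0)^n$ points.

The bound on the second derivative lets us pass from one-point sets $K(v)$ to convex sets with interior.

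**Theorem 3.** *There are absolute constants $c,r_0>0$ and, for all sufficiently large $n$, a probability distribution on symmetric $C^\infty$ functions $g:R^n\times R^n\to[-1,1]$ with the following properties.*

(a) *The derivatives of $g$ of each order are bounded by absolute constants, and $g$ is quasiconvex in each argument.*

(b) *For every $v\in B$, $\min_{w\in B}g(v,w)=-1$. Also, $\min_{v\in B}g(v,v)=-1$.*

(c) *An algorithm making at most $\exp(cn)$ queries finds $v\in B$ with $g(v,v)<1$ with probability at most $\exp(-cn)$. A query at $v$ may return the whole function $g(v',\cdot)$ for all $v'$ with $|v'-v|\le r_0$.*

*In particular, for $\Omega=B$, any fixed $F$, and any $\varepsilon<1$, finding an $\varepsilon$-solution of* (1.1) *requires exponentially many queries.*

**Proof.** Take $T$ from Theorem 2. Put $L=\max(1,L_1,L_2)$ and $r_0=\min\{\varepsilon_0,\ r/(2L),\ 1/(2L^2)\}$, and define

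$$E(v,w)=|w-Tv|^2+|v-Tw|^2,\qquad g(v,w)=1-2\chi\big(2E(v,w)/r_0^2\big).$$

The function $g$ is symmetric and equals 1 wherever $E\ge r_0^2$. Its derivatives are therefore bounded by constants.

On the ball $|w-Tv|\le r_0$, the identity $T(Tv)=v$ gives $|Tw-v|\le Lr_0$. On this ball,

$$\nabla_w^2E\succeq(2-2L^2r_0)I\succeq I.$$

Each nonempty proper sublevel set of $g(v,\cdot)$ has the form $\{w\mid E(v,w)\le\gamma\}$ with $\gamma<r_0^2$. It lies in this ball and is consequently convex. This proves (a). Assertion (b) follows by taking $w=Tv$ and by taking a fixed point of $T$ in $B$.

If $|v'-v|\le r_0$ and $|w-Tv|>r$, then $|w-Tv'|>r-Lr_0\ge r_0$, so $g(v',w)=1$. Hence two queries to $T$, centered at $v$ and $Tv$, answer one query to $g$. Finally, $g(v,v)<1$ implies $|Tv-v|<\varepsilon_0$. Theorem 2 gives (c) after decreasing $c$. □

In the last theorem, convexity in $w$ is retained and potentiality of $F$ is given up. The proof does not use the involution identity. It forces one variable to imitate another, a device also used in [4].

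**Theorem 4.** *There are absolute constants $c,\varepsilon>0$ with the following property. For all sufficiently large $n$, there are a compact convex set $\Omega\subset R^{2n+1}$, an affine monotone operator $F$, and a probability distribution on smooth symmetric scalar functions $g$ such that:*

(a) *on $\Omega$, the function $g$ is convex in $w$ and $\min_wg(v,w)\le-1$ for every $v$;*

(b) *the diameter of $\Omega$, and the norms of $F$, $g$, and their derivatives of each order for arguments in $\Omega$, are bounded by absolute constants;*

(c) *an algorithm evaluating $g$ and its derivatives at no more than $\exp(cn)$ points finds an $\varepsilon$-solution with probability at most $\exp(-cn)$.*

**Proof.** For $u=(u_1,u_2)\in B\times B$, put

$$f(u)=\tfrac12|u_2-Tu_1|^2+\tfrac12\langle u_1,u_1-u_2\rangle,\qquad Ju=\tfrac12(-u_2,u_1).$$

Then

$$Ju+\nabla f(u)=\big(u_1-u_2-T'(u_1)^\top(u_2-Tu_1),\ \ u_2-Tu_1\big).\tag{8.1}$$

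Choose a constant $\lambda\ge1$ with $|f|\le\lambda$ and $\|\nabla^2f\|\le2\lambda$ on $B\times B$. Let $\Omega=B\times B\times[-\lambda,12\lambda]$. For $v=(u,s)$ and $w=(u',s')$, define

$$F(v)=(Ju,1),\qquad g(v,w)=f(u)+f(u')+\lambda|u-u'|^2-s-s'.$$

The operator $F$ is monotone because $J$ is skew-symmetric. The Hessian bound makes $g$ convex in $w$, and $g(v,(u,12\lambda))\le-1$. Thus (a) and (b) hold.

Let $(u,s)$ be an $\varepsilon$-solution with $\varepsilon\le1$. Then $s\ge f(u)-\varepsilon/2$. For every $u'\in B\times B$, the point with $s'=f(u')+\lambda|u-u'|^2+\varepsilon/2$ belongs to $K(v)$. Substituting it into the variational inequality and using the Hessian bound, we get

$$\langle Ju+\nabla f(u),u'-u\rangle+2\lambda|u'-u|^2\ge-2\varepsilon.$$

Put $t=1/(4\lambda)$, $d_1=|u_2-Tu_1|$, and $d_2=|u_1-u_2|$. By (8.1), the choices $u'=(u_1,\,u_2+t(Tu_1-u_2))$ and $u'=(u_1+t(u_2-u_1),\,u_2)$ give

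$$d_1^2\le16\lambda\varepsilon,\qquad d_2^2\le2L_1d_1d_2+16\lambda\varepsilon.$$

For a sufficiently small constant $\varepsilon$, it follows that $|Tu_1-u_1|\le d_1+d_2\le\varepsilon_0$. Each evaluation takes two queries to $T$, so Theorem 2 gives (c). □

Theorems 1 and 3 together limit the symmetrization proposed in [2]. Suppose that the constraint of Theorem 3 is replaced, in any dimension, by a symmetric constraint that is convex in $w$, has nonempty sets $K(v)$, and has diagonal bounded above by $G$. Suppose that $P$ queries to the original constraint suffice to find a point of any new set $K(v)$, and also to convert any $\varepsilon$-feasible point of the new problem into a point $v\in B$ with $g(v,v)<1$. Theorem 1 with $F=0$ then finds such a point in $O(P(1+G/\varepsilon)^2)$ queries. Hence $P$ or $G/\varepsilon$ must be exponential in $n$, even though the original constraint is already symmetric and has convex sections.
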